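\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\oR}{\overline{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\np}[1]{\|#1\|_{\pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\pi}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Linear Convergence for the Row-Stochastic\\
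Method FRSD Over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof that FRSD, the row-stochastic decentralized method of Ghaderyan, Aybat, Aguiar and Pereira, converges linearly for smooth and strongly convex costs over any strongly connected directed graph. After a shift of the dual variable, the dual update becomes a convex combination, and a single norm contracts up to a geometrically vanishing perturbation. The resulting step-size bound is explicit and does not involve the strong convexity modulus. We also recover the original convergence theorem as stated, and show that its step-size condition, which is implicit, cannot be met on a network with two or more nodes. Our condition is met by all sufficiently small step-sizes, for every network and every momentum parameter. A two-node example shows that some restriction on the momentum, beyond the one built into the algorithm, is necessary.
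\end{abstract}

\section{Introduction}
In sensor networks, distributed control and machine learning, the data defining an optimization problem are often held by agents that can exchange messages only with their neighbors. If agent $i$ holds the cost $f_i:\reals^p\to\reals$, then the $n$ agents seek to agree on
\begin{equation}\label{eq:problem}
\bm{x}^*\in\argmin_{\bm{x}\in\reals^p}\ \frac1n\sum_{i=1}^n f_i(\bm{x}).
\end{equation}

Over undirected networks, the subgradient method of~\cite{NO09} solves~\eqref{eq:problem} at a sublinear rate, while EXTRA~\cite{EXTRA} and gradient tracking~\cite{QuLi} are linearly convergent for smooth and strongly convex costs. Over directed networks, linear rates have been obtained with column-stochastic weights~\cite{NOS17}, and with row- and column-stochastic weights together~\cite{AB,PushPull}. Agents that broadcast may not know who receives their messages, and then only row-stochastic weights are available. The methods in~\cite{Xi,FROST} combine such weights with gradient tracking; see~\cite{Liang} for recent complexity bounds in the stochastic setting.

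Ghaderyan, Aybat, Aguiar and Pereira~\cite{FRSD} introduced FRSD, a row-stochastic method that does not transmit a tracking variable. It has a step-size $\alpha>0$ and a momentum parameter $\beta>0$ with $\alpha\beta<1$. Their main result, \cite[Theorem~2]{FRSD}, asserts linear convergence whenever $\alpha$ is below a threshold $\bar\alpha$. Its proof uses nine lemmas, three vector norms, a spectral radius estimate for a $3\times3$ system of inequalities, and the Robbins--Siegmund lemma. We know of no other proof.

\emph{Contributions:}
We prove linear convergence of FRSD from one contraction inequality. Let $\pi_{\min}$ be the smallest stationary weight of the mixing matrix, and let $\sigma<1$ be its contraction factor, both defined below. For $L$-smooth and $\mu$-strongly convex costs, Theorem~\ref{thm:main} shows that
\begin{equation}\label{eq:step}
0<\alpha\le(1-\sigma)\min\Big\{\frac{\pi_{\min}}{7L},\ \frac1{4\beta}\Big\}
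\end{equation}
implies convergence with the rate
\begin{equation}\label{eq:rate}
q\triangleq\sqrt{1-\alpha\min\{\beta,\ n\mu/2\}}.
\end{equation}
Apart from the existence of a stationary distribution, the only result quoted in its proof is the cocoercivity of a smooth convex gradient.

This is stronger than \cite[Theorem~2]{FRSD}, for a reason that should be stated at the outset. The threshold $\bar\alpha$ depends on $\alpha$ itself, and Proposition~\ref{prop:original} shows that $\alpha<\bar\alpha$ never holds when $n\ge2$. The original statement thus reduces to the case $n=1$, which we also verify. Theorem~\ref{thm:main} establishes the intended conclusion: on every strongly connected network and for every $\beta>0$, all sufficiently small step-sizes give linear convergence.

\emph{Notation:}
Vectors are bold, $\bm{1}_n$ is the all-ones vector, and $\norm{\cdot}$ is the Euclidean norm. The matrix $\diag(X)$ is the diagonal part of $X$, and $\rho(X)$ is the spectral radius of $X$. An induced matrix norm carries the subscript of its vector norm. We set $0^0=1$. Statements of~\cite{FRSD} are quoted from its arXiv version.

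\section{Setting, Comparison and Motivation}
The agents are the nodes of a directed graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ with $\mathcal{V}=\{1,\ldots,n\}$. The set $\mathcal{N}_i^{in}$ consists of $i$ and all $j$ with $(j,i)\in\mathcal{E}$. Our assumptions are those of~\cite{FRSD}.

\begin{assumption}\label{as:graph}
Every node of $\mathcal{G}$ can be reached from every other node along a directed path.
\end{assumption}
\begin{assumption}\label{as:smooth}
Each $f_i$ is differentiable, and $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:convex}
Each $f_i$ is strongly convex with modulus $\mu>0$.
\end{assumption}

We stack the local variables $\bm{x}_i\in\reals^p$ into $\bx\in\reals^{np}$, and the local gradients $\nabla f_i(\bm{x}_i)$ into $\nabla f(\bx)\in\reals^{np}$. The solution $\bm{x}^*$ of~\eqref{eq:problem} is unique, and we write $\bx^*\triangleq\bm{1}_n\otimes\bm{x}^*$.

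\subsection{FRSD Algorithm}
Let $\oR=[r_{ij}]$ be row-stochastic, with $r_{ij}>0$ exactly when $j\in\mathcal{N}_i^{in}$. Put $R\triangleq\oR\otimes I_p$ and $\tV(k)\triangleq\diag(R^k)$. The matrix $\tV(k)$ is invertible because $[\oR^k]_{ii}\ge r_{ii}^k>0$. From an arbitrary $\bx(0)$ and $\by(0)=\mathbf{0}$, FRSD iterates
\begin{subequations}\label{eq:frsd}
\begin{align}
\bx(k+1)&=R\bx(k)-\alpha\big(\by(k)+\tV^{-1}(k)\nabla f(\bx(k))\big),\\
\by(k+1)&=\by(k)+\beta(I-R)\bx(k+1).
\end{align}
\end{subequations}

\begin{definition}
Let $\bm{\pi}$ be the stationary distribution of $\oR$, which is positive by Assumption~\ref{as:graph}, and let $\pi_{\min}\triangleq\min_i\pi_i$. Define
\[
P\triangleq(\bm{1}_n\bm{\pi}^\top)\otimes I_p,\qquad Q\triangleq I-P,\qquad A\triangleq R-P,\qquad \tV_\infty\triangleq\diag(P).
\]
Equip $\reals^{np}$ with the inner product $\ip{\bx}{\bx'}\triangleq\sum_i\pi_i\bm{x}_i^\top\bm{x}_i'$ and its norm $\np{\cdot}$. Set
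\[
\sigma\triangleq\np{A},\qquad \delta\triangleq1-\sigma,\qquad \ell\triangleq L/\pi_{\min},\qquad c\triangleq\alpha\beta.
\]
\end{definition}

\begin{remark}\label{rem:proj}
We have $PR=RP=P^2=P$; hence $A=RQ=QR=AQ$. Since $\ip{P\bx}{\bx'}$ is symmetric in $\bx$ and $\bx'$, the projections $P$ and $Q$ are orthogonal for $\ip{\cdot}{\cdot}$. Condition~\eqref{eq:step} reads $7\alpha\ell\le\delta$ and $4c\le\delta$.
\end{remark}

\subsection{Related Analyses}\label{sec:related}
Following~\cite{QuLi,Xi}, the analysis in~\cite{FRSD} eliminates $\by$ and bounds the consensus error, the optimality gap and the difference of successive iterates. To state its conclusion, let $C\triangleq(1-c)I+cR$. One chooses norms $\norm{\cdot}_R,\norm{\cdot}_C$ and constants $\sigma_R,\sigma_C\in(0,1)$ and $\kappa_1,\kappa_2>0$ such that $\sigma_R=\norm{A}_R$ and
\begin{equation}\label{eq:oldnorms}
\norm{C\bx-P\bx}_C\le\sigma_C\norm{Q\bx}_C,\qquad
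\norm{\bx}_R\le\kappa_1\norm{\bx}_C,\qquad
\norm{\bx}_C\le\kappa_2\norm{\bx}_R
\end{equation}
for all $\bx$. With positive constants $a_1,\ldots,a_4$, called $s_1,s_2,s_4,s_5$ in~\cite{FRSD}, whose values play no role here, set
\[
\Upsilon\triangleq\begin{bmatrix}
\sigma_C+\alpha a_1&\alpha a_1&\kappa_2\norm{R}_R+\alpha a_2\\
\alpha nL&1-\alpha n\mu&0\\
c\kappa_1\norm{I-R}_R+\alpha a_3&\alpha a_3&\sigma_R+\alpha a_4
\end{bmatrix}
\]
and
\begin{equation}\label{eq:baralpha}
\bar\alpha\triangleq\sup_{t_1,t_2}\ \min\Big\{
\frac{1-\sigma_C-\kappa_2\norm{R}_R\,t_2}{a_1(1+t_1)+a_2t_2},\
\frac{(1-\sigma_R)t_2}{a_3(1+t_1)+a_4t_2+\beta\kappa_1\norm{I-R}_R},\
\frac1{nL}\Big\},
\end{equation}
where $t_1>L/\mu$ and $0<t_2<(1-\sigma_C)/(\kappa_2\norm{R}_R)$. The assertion of \cite[Theorem~2]{FRSD} is that, if $\alpha\beta<1$ and $\alpha<\bar\alpha$, then $\varphi\triangleq\max\{\rho(\Upsilon),\sigma_R\}<1$ and $\bx(k)\to\bx^*$ linearly, with a rate arbitrarily close to $\varphi$.

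Our argument is closer to the continuous-time analysis of Gharesifard and Cort\'es~\cite{GC}. On weight-balanced digraphs, they add a multiple of the primal variable to the dual one, and then combine a quadratic Lyapunov function with cocoercivity. Kia, Cort\'es and Mart\'{\i}nez~\cite{KCM} obtain exponential convergence for related dynamics. We borrow this strategy; the particular shift and the discrete-time estimate in Lemma~\ref{lem:contract} are what we add. The bound $\sigma<1$ is known, see \cite[Lemma~1]{SAB}, and we include a short proof. Treating $\tV(k)-\tV_\infty$ as a vanishing perturbation is as in~\cite{Xi,FRSD}.

\subsection{Primal-Dual Motivation}
As observed in~\cite{FRSD}, $\by$ acts as a multiplier for the consensus constraint. Its optimal value is $\by^*\triangleq-\tV_\infty^{-1}\nabla f(\bx^*)$, so the natural error variables are
\[
\be\triangleq\bx-\bx^*,\qquad \bs\triangleq\alpha(\by-\by^*).
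\]
The update of $\bs$ adds $c(I-R)$ times the new primal error, and shows no damping. However, $(I-R)+A=Q$, so replacing $\bs$ by $\bs+cA\be$ turns $I-R$ into a projection. This exposes the damping factor $1-c$, and suggests the following norm.

\begin{definition}
On $\reals^{np}\times\reals^{np}$, let
\[
N(\be,\bs)\triangleq\Big(\delta\np{\be}^2+\frac2c\np{\bs+cA\be}^2\Big)^{1/2}.
\]
\end{definition}
This is a norm because $\delta>0$, as we show next.

\section{Main Results}
Assumptions~\ref{as:graph}--\ref{as:convex} are in force throughout this section. We begin with one lemma on the network and one on the costs.

\begin{lemma}\label{lem:network}
We have $\sigma<1$, and there is $b_0$ such that $\np{\tV^{-1}(k)-\tV_\infty^{-1}}\le b_0\sigma^k$ for all $k\ge0$.
\end{lemma}
\begin{proof}
Jensen's inequality gives $\np{R\bx}^2\le\sum_{i,j}\pi_ir_{ij}\norm{\bm{x}_j}^2=\np{\bx}^2$. Equality forces $\bm{x}_j=\bm{x}_i$ whenever $j\in\mathcal{N}_i^{in}$, hence $Q\bx=\mathbf{0}$ by Assumption~\ref{as:graph}. Since $A=RQ$, it follows that $\np{A\bx}<\np{\bx}$ for all $\bx\ne\mathbf{0}$, and $\sigma<1$ by compactness of the unit sphere.

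Next, $R^k-P=A^kQ$ has $\pi$-norm at most $\sigma^k$. Applying it to the coordinate vectors gives $|[\oR^k]_{ii}-\pi_i|\le\sigma^k$. The positive numbers $[\oR^k]_{ii}$ therefore tend to $\pi_i>0$ and are bounded away from zero, which gives the bound on the reciprocals.
\end{proof}

\begin{lemma}\label{lem:cost}
For $\be\in\reals^{np}$, let $\bg\triangleq\tV_\infty^{-1}\big(\nabla f(\bx^*+\be)-\nabla f(\bx^*)\big)$. Then
\[
\text{(a)}\quad\np{\bg}^2\le\ell\,\ip{\be}{\bg},\qquad\qquad
\text{(b)}\quad\frac{n\mu}2\np{\be}^2\le\ip{\be}{\bg}+\frac{3\ell}2\np{Q\be}^2.
\]
\end{lemma}
\begin{proof}
Let $\bm{w}_i=\nabla f_i(\bm{x}^*+\bm{e}_i)-\nabla f_i(\bm{x}^*)$, where $\bm{e}_i$ is the $i$-th block of $\be$. Then $\ip{\be}{\bg}=\sum_i\bm{e}_i^\top\bm{w}_i$ and $\np{\bg}^2=\sum_i\norm{\bm{w}_i}^2/\pi_i$. The gradient of an $L$-smooth convex function is cocoercive, that is, $\norm{\bm{w}_i}^2\le L\,\bm{e}_i^\top\bm{w}_i$ \cite[Theorem~2.1.5]{Nesterov}. This gives (a).

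Strong convexity gives $\mu\norm{\be}^2\le\ip{\be}{\bg}$. Since the blocks of $P\be$ are equal,
\[
\frac{n\mu}2\np{P\be}^2=\frac\mu2\norm{\be-Q\be}^2\le\mu\norm{\be}^2+\mu\norm{Q\be}^2\le\ip{\be}{\bg}+\ell\np{Q\be}^2.
\]
Adding $\frac{n\mu}2\np{Q\be}^2\le\frac\ell2\np{Q\be}^2$ gives (b).
\end{proof}

We now consider one step of~\eqref{eq:frsd} with $\tV_\infty$ in place of $\tV(k)$. In the error variables, with $\bg$ as in Lemma~\ref{lem:cost}, this step is
\begin{equation}\label{eq:limit}
\be_+=R\be-\bs-\alpha\bg,\qquad \bs_+=\bs+c(I-R)\be_+.
\end{equation}

\begin{lemma}\label{lem:contract}
If \eqref{eq:step} holds and $P\bs=\mathbf{0}$, then $N(\be_+,\bs_+)\le q\,N(\be,\bs)$.
\end{lemma}
\begin{proof}
Put $\bu=Q\be$ and $\bz=\bs+cA\bu$, and define $\bu_+,\bz_+$ in the same way from $\be_+,\bs_+$. Let $\bh=cA\bu-\alpha Q\bg$, so that $\bz-\bh=\bs+\alpha Q\bg$. Applying $P$ and $Q$ to the first equation in~\eqref{eq:limit}, and using $\bz_+=\bs+c\bu_+$ from the second, we get
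\[
P\be_+=P\be-\alpha P\bg,\qquad
\bu_+=A\bu-(\bz-\bh),\qquad
\bz_+=(1-c)\bz+c\bh.
\]
Taking squared norms yields
\begin{align*}
\delta\np{P\be_+}^2&\le\delta\np{P\be}^2-2\alpha\delta\ip{\be-\bu}{\bg}+\alpha^2\np{\bg}^2,\\
\delta\np{\bu_+}^2&\le(\delta-\delta^2)\np{\bu}^2+\np{\bz-\bh}^2,\\
\tfrac2c\np{\bz_+}^2&=\big(\tfrac2c-2\big)\np{\bz}^2+2\np{\bh}^2-2(1-c)\np{\bz-\bh}^2.
\end{align*}
The first line uses that $P$ is an orthogonal projection and $\delta\le1$. The second uses $(\sigma a+b)^2\le\sigma a^2+b^2/\delta$, which holds by convexity since $\sigma+\delta=1$. The third is the identity for the squared norm of a convex combination.

Add the three lines. The terms in $\bz-\bh$ can be dropped, since $c\le1/4$. With $N=N(\be,\bs)$ and $N_+=N(\be_+,\bs_+)$, this leaves
\[
N_+^2\le N^2-2\np{\bz}^2-\delta^2\np{\bu}^2-2\alpha\delta\ip{\be}{\bg}
+\Big[2\alpha\delta\ip{\bu}{\bg}+2\np{\bh}^2+\alpha^2\np{\bg}^2\Big].
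\]
By Young's inequality and $4c\le\delta$,
\[
2\alpha\delta\ip{\bu}{\bg}\le\tfrac{\delta^2}2\np{\bu}^2+2\alpha^2\np{\bg}^2,\qquad
2\np{\bh}^2\le\tfrac{\delta^2}4\np{\bu}^2+4\alpha^2\np{\bg}^2.
\]
So the bracket is at most $\frac34\delta^2\np{\bu}^2+7\alpha^2\np{\bg}^2$. The condition $7\alpha\ell\le\delta$ gives $7\alpha^2\np{\bg}^2\le\alpha\delta\ip{\be}{\bg}$ by Lemma~\ref{lem:cost}(a), and it also gives $\delta^2/4\ge\frac32\alpha\delta\ell$. Using Lemma~\ref{lem:cost}(b), we conclude that
\begin{align*}
N_+^2&\le N^2-2\np{\bz}^2-\alpha\delta\Big(\ip{\be}{\bg}+\tfrac{3\ell}2\np{\bu}^2\Big)\\
&\le N^2-c\cdot\tfrac2c\np{\bz}^2-\tfrac{\alpha n\mu}2\cdot\delta\np{\be}^2\ \le\ q^2N^2.\qedhere
\end{align*}
\end{proof}

It remains to account for the difference between $\tV(k)$ and $\tV_\infty$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:graph}--\ref{as:convex}, let $\beta>0$ be arbitrary and let $\alpha$ satisfy~\eqref{eq:step}. For every $\bx(0)$ there is $\Gamma$ such that the FRSD iterates satisfy
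\[
\norm{\bx(k)-\bx^*}\le\Gamma q^k,\qquad\forall\,k\ge0,
\]
where $q<1$ is given by~\eqref{eq:rate}.
\end{theorem}
\begin{proof}
We have $P\by(k)=\mathbf{0}$, because $\by(0)=\mathbf{0}$ and $P(I-R)=0$. Also $P\by^*=-\bm{1}_n\otimes\sum_i\nabla f_i(\bm{x}^*)=\mathbf{0}$. Thus $P\bs(k)=\mathbf{0}$ for all $k$. The pair $(\be(k+1),\bs(k+1))$ is the result of applying~\eqref{eq:limit} to $(\be(k),\bs(k))$ and then subtracting $(\bd,c(I-R)\bd)$, where
\[
\bd=\alpha\big(\tV^{-1}(k)-\tV_\infty^{-1}\big)\nabla f(\bx(k)).
\]
Let $N_k=N(\be(k),\bs(k))$, and note that $\norm{\be(k)}\le N_k/\sqrt{\delta\pi_{\min}}$. By Lemma~\ref{lem:network} and $\norm{\nabla f(\bx(k))}\le\norm{\nabla f(\bx^*)}+L\norm{\be(k)}$, the subtracted pair has $N$-norm at most $b\sigma^k(1+N_k)$, with $b$ independent of $k$. Lemma~\ref{lem:contract} and the triangle inequality give
\begin{equation}\label{eq:scalar}
N_{k+1}\le qN_k+b\sigma^k(1+N_k).
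\end{equation}
In particular $1+N_{k+1}\le(1+b\sigma^k)(1+N_k)$, so $1+N_k\le M\triangleq(1+N_0)\exp(b/\delta)$ for all $k$. Since $q\ge q^2\ge1-c>\sigma$, iterating~\eqref{eq:scalar} gives
\[
N_k\le q^kN_0+bM\sum_{j=0}^{k-1}q^{k-1-j}\sigma^j\le\Big(N_0+\frac{bM}{q-\sigma}\Big)q^k.\qedhere
\]
\end{proof}

\begin{remark}
The choice $\alpha=\delta/(7\ell)$ and $\beta=\ell$ satisfies~\eqref{eq:step} and gives
\[
q^2=1-\frac{(1-\sigma)\,n\pi_{\min}}{14}\cdot\frac\mu L.
\]
Thus $1/(1-q)$ grows only linearly with the condition number $L/\mu$.
\end{remark}

The convergence proof is now complete. We close the section by relating it to the statement recalled in Section~\ref{sec:related}; nothing below is needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:original}
Let $\alpha,\beta>0$ with $\alpha\beta<1$, and let the norms and constants in Section~\ref{sec:related} be chosen in any admissible way.
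\begin{enumerate}
\item[(a)] If $n\ge2$, then $\alpha\ge\bar\alpha$. If in addition $\alpha<1/(nL)$, then $\rho(\Upsilon)\ge1$.
\item[(b)] If $n=1$ and $\alpha<\bar\alpha$, then $\varphi<1$ and $\norm{\bx(k)-\bx^*}\le\varphi^k\norm{\bx(0)-\bx^*}$ for all $k\ge0$.
\end{enumerate}
In particular, the statement of \cite[Theorem~2]{FRSD} holds for every $n$.
\end{proposition}
\begin{proof}
Since $\bar\alpha\le1/(nL)$, we may assume $\alpha<1/(nL)$, so that $\Upsilon$ is nonnegative. If $\alpha<\bar\alpha$, then clearing denominators in~\eqref{eq:baralpha} and using $t_1>L/\mu$ shows that
\begin{equation}\label{eq:t}
\Upsilon\bm{t}<\bm{t}\quad\text{entrywise, for some positive vector }\bm{t}=(1,t_1,t_2)^\top.
\end{equation}
Condition~\eqref{eq:t} is equivalent to $\rho(\Upsilon)<1$. In one direction, $\Upsilon$ contracts the maximum norm weighted by $\bm{t}$; in the other, normalize $\sum_{j\ge0}\Upsilon^j\bm{1}_3$.

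(a) Suppose that~\eqref{eq:t} holds. As $\norm{R}_R\ge1$, its first and third rows give $\kappa_2t_2<1-\sigma_C$ and $c\kappa_1\norm{I-R}_R<t_2$. Since $n\ge2$, there is $\bu\ne\mathbf{0}$ with $P\bu=\mathbf{0}$. By~\eqref{eq:oldnorms},
\[
(1-\sigma_C)\norm{\bu}_C\le\norm{\bu-C\bu}_C=c\norm{(I-R)\bu}_C
\le c\kappa_1\kappa_2\norm{I-R}_R\norm{\bu}_C<(1-\sigma_C)\norm{\bu}_C,
\]
a contradiction. Both claims follow.

(b) By~\eqref{eq:t}, $\varphi<1$. For $n=1$ we have $R=I$ and $\by(k)=\mathbf{0}$, so FRSD is gradient descent with $\alpha<1/L$. Each step multiplies the distance to $\bx^*$ by at most $1-\alpha\mu$ \cite[Lemma~10]{QuLi}. This number is a diagonal entry of the nonnegative matrix $\Upsilon$, so it is at most $\rho(\Upsilon)\le\varphi$.
\end{proof}

Part (a) also shows that, for $n\ge2$, no other threshold in $(0,1/(nL)]$ can make $\varphi<1$. Under~\eqref{eq:step} we have $\alpha<1/(nL)$, and hence $q<1\le\varphi$.

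\section{A Two-Node Example}
Condition~\eqref{eq:step} restricts the product $\alpha\beta$ as well as $\alpha$. We show that this restriction cannot be relaxed to $\alpha\beta<1$, however small $\alpha$ is. A similar phenomenon in continuous time appears in \cite[Section~V-A]{GC}. Take $n=2$, $p=1$, and
\[
f_1(x)=f_2(x)=\frac{x^2}2,\qquad
\oR=\frac14\begin{bmatrix}1&3\\3&1\end{bmatrix},\qquad
\alpha\beta=\frac23,\qquad \bx(0)=(1,0)^\top.
\]
The two diagonal entries of $\oR^k$ are equal. Let $\tau_k=\frac12+\alpha/[\oR^k]_{11}\ge\frac12+\alpha$. By~\eqref{eq:frsd}, the differences $w_k=x_1(k)-x_2(k)$ and $m_k=\alpha(y_1(k)-y_2(k))$ satisfy
\[
w_{k+1}=-\tau_kw_k-m_k,\qquad m_{k+1}=m_k+w_{k+1}=-\tau_kw_k.
\]
Hence $w_0=1$, $w_1=-\tau_0$, and $w_{k+1}=-\tau_kw_k+\tau_{k-1}w_{k-1}$ for $k\ge1$. The signs alternate, so
\[
|w_{k+1}|=\tau_k|w_k|+\tau_{k-1}|w_{k-1}|\ge(1+2\alpha)\min\{|w_k|,|w_{k-1}|\}.
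\]
Thus $|w_k|\to\infty$ for every $\alpha>0$.

\section{Conclusion}
We showed that FRSD converges linearly under the explicit condition~\eqref{eq:step}, using one shift of the dual variable, one contraction estimate and one scalar recursion. This condition replaces a threshold that no network with more than one node can meet. We have not optimized the constants $4$ and $7$, and our analysis does not cover the corrected-step variant FRSD-CS, which is tested numerically in~\cite{FRSD}.

\end{document}
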